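# Pairwise Independence Separates Smooth Post-Nonlinear and General Nonlinear Mixtures of Randomly Perturbed Bounded Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mutual information (KMI) detects only pairwise dependence. By Comon's theorem, this suffices to separate linear mixtures. We ask whether it suffices for post-nonlinear and general nonlinear mixtures. Without a condition on the sources it does not: we give explicit post-nonlinear counterexamples, one with three uniform sources.

Our main result shows that such failures are exceptional. Take sources on bounded intervals with densities bounded below. Add to each density an explicit, arbitrarily small random perturbation with any prescribed finite number of derivatives. With probability one, and simultaneously for all $C^\infty$ functions of the sources, two functions are independent if and only if they depend on disjoint sets of sources. No invertibility is assumed. For such sources, pairwise independence therefore separates every smooth mixture, provided that the demixer is smooth and has one nonconstant output per source.

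The result is Hölder stable. It gives a polynomial convergence rate, with a very small exponent, for a global minimiser of the empirical KMI with fixed normalisation over a bounded smooth class of demixers.

# Chapter 1. Introduction

Independent component analysis (ICA) recovers independent sources from their mixtures by making the outputs of a demixing system independent. Gretton, Herbrich and Smola [1] proposed two contrast functions for this purpose, the kernel covariance and the kernel mutual information (KMI). Both vanish when the outputs are *pairwise* independent.

For linear mixing nothing more is needed. The Darmois–Skitovich theorem says that two independent linear forms cannot share a non-Gaussian source [2]. Comon [3] deduced that pairwise independent outputs are separated outputs.

In [1, Section 7.3], the authors suggest applying the KMI to post-nonlinear mixtures, and leave open its use for general nonlinear mixtures. There are two obstacles. First, Comon's argument needs linearity, so pairwise independence may no longer imply mutual independence. Second, even mutual independence can be produced by a nonlinear map that does not separate [4].

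We show that both obstacles disappear for almost every source law in a smoothed model (Definition 4.1.1). The sources are bounded, and each density receives a small random perturbation of finite smoothness. The perturbation is drawn once, and the observations are then i.i.d. With probability one:

> Two smooth functions of the sources are independent if and only if no source enters both.

The exceptional null set does not depend on the functions, which may therefore be chosen with full knowledge of the source densities. They need not belong to a parametric family or be components of an invertible map. In particular, any $n$ smooth, nonconstant, pairwise independent functions of $n$ such sources are functions of one source each. For post-nonlinear mixtures in which each sensor receives at least two sources, the sources are recovered up to order, scale and shift.

Two restrictions should be kept in mind. The theorem concerns almost every perturbation, and can fail for the unperturbed law. It also requires the maps to be much smoother than the perturbation. Neither the genericity nor the existence of a gap in smoothness can be dropped, although the gap we require is probably far from optimal.

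Chapter 2 states the problem and reviews earlier work. Chapter 3 gives the post-nonlinear counterexamples, and an elementary positive result for sparse sources. Chapter 4 contains the main theorem and its consequences for separation. Chapter 5 treats the empirical KMI, and Chapter 6 lists what remains open. The longer proofs are in Appendix A.

# Chapter 2. ICA with nonlinear mixing

This chapter sets out the mixing models in Section 2.1, and the known conditions for their separation in Section 2.2.

## 2.1 Problem statement

The vector $\mathbf s=(s_1,\dots,s_n)$ has independent components. We observe $m$ i.i.d. copies of $\mathbf t=f(\mathbf s)$, with $f$ unknown. A demixer $g$ produces the outputs
$$\mathbf y=F(\mathbf s),\qquad F:=g\circ f .$$

**Definition 2.1.1 (Separation).** The map $F=(F_1,\dots,F_n)$ *separates* the sources if $F_i(\mathbf s)=\phi_i(s_{\sigma(i)})$ for some permutation $\sigma$ and nonconstant functions $\phi_i$.

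In the *post-nonlinear* model, each sensor applies a monotone distortion to one component of $\mathbf{Bs}$. The demixer applies a monotone correction to each sensor, followed by a matrix $\mathbf W$. Thus
$$F(\mathbf s)=\mathbf W\,h(\mathbf{Bs}),\qquad h(\mathbf z)=(h_1(z_1),\dots,h_n(z_n)). \tag{2.1.1}$$
Here $\mathbf B=(b_{lk})$ and $\mathbf W$ are invertible $n\times n$ matrices, and each $h_l$ is continuous and strictly monotone.

## 2.2 Review of identifiability results

**Post-nonlinear mixtures.** The separability results of Taleb and Jutten [5], Achard and Jutten [6], and Theis and Gruber [7] assume mutually independent outputs. Their proofs use a factorisation of the full joint density or of its support. Neither is available under pairwise independence when $n\ge3$, since a bivariate marginal integrates out the remaining outputs. Mialon, Balestriero and LeCun [8] report experiments in which a pairwise criterion separates linear mixtures but not post-nonlinear ones.

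**General nonlinear mixtures.** Hyvärinen and Pajunen [4] construct many non-separating maps with independent outputs. Smoothness of the map alone does not exclude them [9]. Positive results use auxiliary variables [10], restricted maps such as conformal maps [11], or piecewise affine maps with Gaussian mixture sources [12].

The closest in spirit is the result of Barin-Pacela et al. [13]. They use the fact that a diffeomorphism preserves discontinuities of the joint density, and recover quantised sources. The general idea that a mechanism should not be able to match the fine detail of its input law is familiar in causal inference [14].

**Independent statistics.** Whether independent nonlinear statistics must depend on separate variables is a classical question. For polynomials of Gaussian variables, with a rotation allowed, it is the unlinking problem of [2]. We know of no published theorem of this kind for arbitrary smooth statistics.

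# Chapter 3. Pairwise independence in post-nonlinear mixtures

Section 3.1 shows that Comon's theorem does not extend to all sources in the model (2.1.1). Section 3.2 gives an explicit class of sources to which it does extend.

## 3.1 Two counterexamples

**Theorem 3.1.1 (Failure for uniform sources).** *For three independent sources uniform on $[0,1]$, there is a map (2.1.1) whose outputs are pairwise but not mutually independent. The $h_l$ are analytic with positive derivative, and each row of $\mathbf B$ has at least two nonzero entries.*

*Proof.* Put $\eta(z)=\sin(2\pi z)/(4\pi)$, and take
$$\mathbf B=\begin{bmatrix}1&1&1\\0&1&2\\0&2&1\end{bmatrix},\qquad \mathbf W=\mathbf B^{-1},\qquad h(\mathbf z)=(z_1+\eta(z_1),\,z_2,\,z_3).$$
Then $y_1=s_1+\eta(s_1+s_2+s_3)$, $y_2=s_2$ and $y_3=s_3$.

Since $s_3$ is uniform, the fractional part of $s_1+s_2+s_3$ is independent of $(s_1,s_2)$. Hence $y_1$ is independent of $y_2$, and by symmetry of $y_3$. Given $(y_2,y_3)$, however, the lower endpoint of the support of $y_1$ is $\eta(y_2+y_3)$, which is not constant. □

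The next construction does not need zeros in the mixing matrix.

**Theorem 3.1.2 (Failure for every dense mixing matrix).** *Let $n\ge3$ and $\delta>0$, and let $\mathbf B$ be invertible with no zero entry. There are bounded sources with $C^\infty$ densities, two of them with disconnected support, and increasing $C^\infty$ diffeomorphisms $h_l$, with the following property. The outputs $\mathbf y=\mathbf B^{-1}h(\mathbf{Bs})$ are pairwise but not mutually independent, and each of $y_3,\dots,y_n$ has correlation at most $\delta$ in absolute value with every source.*

*Proof.* Let $u_1,\dots,u_n$ have a smooth density supported in $[0,1]$. For a prime $p\ge n$, let $d_1,d_2$ be uniform on $\{0,\dots,p-1\}$. All these variables are independent. For $k\ge3$, set
$$s_1=L^2d_1+u_1,\quad s_2=Ld_2+u_2,\quad s_k=u_k,\quad v_k=\Lambda\cdot\big((d_1+(k-2)d_2)\bmod p\big).$$

Fix $\Lambda$ and let $L$ grow. For each sensor $l$, the $p^2$ values of $(d_1,d_2)$ confine $z_l=(\mathbf{Bs})_l$ to $p^2$ intervals of bounded length, and the gaps between these intervals tend to infinity. On each interval define
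$$h_l(z)=z+\sum_{k\ge3}b_{lk}v_k .$$
These shifts are bounded independently of $L$. For large $L$, therefore, $h_l$ extends to an increasing smooth diffeomorphism of $\mathbb R$.

The outputs are $y_1=s_1$, $y_2=s_2$ and $y_k=u_k+v_k$. Any two of the forms $d_1,\ d_2,\ d_1+d_2,\dots,\ d_1+(n-2)d_2$ are linearly independent modulo $p$, so the outputs are pairwise independent. They are not mutually independent, since $(y_1,y_2)$ determines $v_3$. Finally, for $k\ge3$, the output $y_k$ is independent of each source other than $s_k$, and its correlation with $s_k$ tends to zero as $\Lambda\to\infty$. □

In both examples the population KMI is zero at a demixer that does not separate.

## 3.2 Sparse sources

Sparsity is known to help in post-nonlinear separation, through the images of the coordinate axes [15]. For sparse sources, pairwise independence already forces these images to be straight.

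**Theorem 3.2.1 (Separation of sparse sources).** *Suppose that each source has an atom at $0$, and that the non-atomic part of its law charges every open interval of $\mathbb R$. Let $\mathbf B$ have no zero entry, and suppose that $|b_{lk}b_{l'k'}|\ne|b_{lk'}b_{l'k}|$ for some $l,l',k,k'$. Let each $h_l$ be $C^1$ with nonvanishing derivative. If the outputs of (2.1.1) are pairwise independent, then $h$ is affine and $F$ separates.*

*Proof.* By Fubini's theorem, a product measure restricted to the graph of a strictly monotone function is purely atomic. Suppose that $\partial_kF_i$ and $\partial_kF_j$, with $i\neq j$, were both nonzero at a point of the $k$th axis. The law of $(y_i,y_j)$ would then have a non-atomic part on such a graph, contradicting independence.

Along the $k$th axis, the $k$th column of the invertible Jacobian therefore has exactly one nonzero entry. By continuity, its position is constant. Put $H_l=h_l'/h_l'(0)$. Multiplying this column by $\mathbf W^{-1}$ shows that $H_l(b_{lk}x)$ does not depend on $l$.

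Using rows $l,l'$ and columns $k,k'$, we get $H_l(x)=H_l(\lambda x)$, where $\lambda=b_{l'k}b_{lk'}/(b_{lk}b_{l'k'})$. Since $|\lambda|\ne1$, continuity at $0$ gives $H_l\equiv1$. The same then holds in every row. Thus $F$ is affine, and its matrix is a scaled permutation. □

# Chapter 4. Independence of smooth functions of the sources

We now turn to sources with densities, and to arbitrary smooth maps. Section 4.1 defines the source model, Section 4.2 gives the main theorem, and Section 4.3 draws the consequences for separation.

## 4.1 Definitions

After rescaling, the sources take values in $Q=[0,1]^n$. Fix probability densities $q_1,\dots,q_n$ on $[0,1]$ that are bounded below by some $q_*>0$. Fix also a $C^\infty$ probability density $\psi$ supported in $(0,1)$, and amplitudes $a_1\ge a_2\ge\dots>0$ with $\sum_ja_j\le1$.

**Definition 4.1.1 (Randomly perturbed sources).** Draw independent coefficients $\xi_{k,j,l}$, uniform on $[0,1]$, and put
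$$\pi_k(x)=q_k(x)+\sum_{j\ge1}a_j\sum_{l=0}^{2^j-1}\xi_{k,j,l}\,\psi(2^jx-l). \tag{4.1.1}$$
The mass of $\pi_k$ lies in $[1,2]$. Given the coefficients, the sources are independent, and $s_k$ has density proportional to $\pi_k$.

We use two choices of amplitude, with $a\in(0,1]$ as small as desired.

- **Finite smoothness:** $a_j=a2^{-\beta j}$, for an integer $\beta\ge1$. The perturbation is $C^{\beta-1}$, with norm $O(a)$ in that space.
- **Infinite smoothness:** $a_j=a2^{-j^2}$. The perturbation is $C^\infty$.

"Almost surely" always refers to the coefficients. The $C^r$ norm of a map on $Q$ is the largest supremum of its partial derivatives of orders $0$ to $r$.

**Definition 4.1.2 (Dependence and overlap).** For $F_1,F_2\in C^1(Q)$, let
$$\operatorname{dep}(F_1,F_2)=\sup_{\varphi,\chi}\big|\operatorname{cov}\big(\varphi(F_1(\mathbf s)),\chi(F_2(\mathbf s))\big)\big|,$$
where $\varphi,\chi:\mathbb R\to[-1,1]$ are $1$-Lipschitz. Let
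$$\operatorname{ov}(F_1,F_2)=\max_k\,\min\big(\|\partial_kF_1\|_\infty,\|\partial_kF_2\|_\infty\big).$$

The dependence is zero exactly at independence. The overlap is zero exactly when $F_1$ and $F_2$ depend on disjoint sets of sources.

## 4.2 Independent functions share no source

**Theorem 4.2.1 (Independence and disjoint sources).** *Let the sources follow Definition 4.1.1.*

*(a) For $a_j=a2^{-\beta j}$, there are integers $\alpha$ and $r=2n\alpha$, depending only on $n$ and $\beta$, such that the following holds almost surely. For every $M$ there is a $c>0$, depending on the realised densities, with*
$$\operatorname{dep}(F_1,F_2)\ \ge\ c\,\operatorname{ov}(F_1,F_2)^{\alpha} \tag{4.2.1}$$
*for all $F_1,F_2$ of $C^r$ norm at most $M$. In particular, two functions in $C^r(Q)$ are independent if and only if they depend on disjoint sets of sources.*

*(b) For $a_j=a2^{-j^2}$, the same equivalence holds almost surely for all functions that are real analytic on a neighbourhood of $Q$.*

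The proof bounds the probability of failure for one pair of functions, and then takes a union bound over a net. This scheme is familiar from prevalent embedding theorems [16]. Since the class of functions here is infinite dimensional, we need a failure probability that is exponentially small.

**Lemma 4.2.2 (Near independence is exponentially unlikely).** *Let $L=100n^2$ and $A=(2n+4)L^{2n-1}$, and define*
$$\varepsilon(\gamma)=\gamma^A a_J^{2n},\qquad J=\lceil A\log_2(1/\gamma)\rceil .$$
*For each $M\ge1$ there is a $\gamma_0=\gamma_0(n,M,q_*)>0$ with the following property. If $0<\gamma\le\gamma_0$, and $F_1,F_2$ are fixed functions of $C^2$ norm at most $M$ with $\operatorname{ov}(F_1,F_2)\ge\gamma$, then*
$$\Pr\big[\operatorname{dep}(F_1,F_2)\le\varepsilon(\gamma)\big]\le e^{-1/\gamma}.$$

The proof is in Appendix A.2. Its idea is to manufacture the atoms that made Theorem 3.2.1 easy. The difference of two densities that agree except in a few coefficients is a signed sum of narrow bumps. Mixed differences of a covariance thus probe $F_1$ and $F_2$ on fine grids.

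A shared source is then detected through its degree. The joint expectation is linear in that source's density, whereas the product of the two marginal expectations is quadratic in it. We show that the quadratic part is very unlikely to cancel.

*Proof of Theorem 4.2.1.* Changing each of $F_1,F_2$ by at most $\delta$ in supremum norm changes their dependence by at most $2\delta$, whatever the source law.

(a) Put $\alpha=A(1+2n\beta)+1$. Then $\varepsilon(\gamma)\ge\gamma^\alpha$ for all small $\gamma$.

Fix an integer $M$, and let $\mathcal F_\gamma$ be the set of pairs with $C^r$ norm at most $M$ and overlap at least $\gamma$. By Theorem A.1.1, this set contains a $\gamma^\alpha/4$-net whose size has logarithm $O(\gamma^{-\alpha n/r})=O(\gamma^{-1/2})$.

If some pair in $\mathcal F_\gamma$ has dependence at most $\gamma^\alpha/2$, then some pair in the net has dependence at most $\gamma^\alpha$. By Lemma 4.2.2, this event has probability at most
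$$\exp\big(O(\gamma^{-1/2})-\gamma^{-1}\big).$$
These probabilities are summable along $\gamma=2^{-i}$. By the Borel–Cantelli lemma, there is almost surely an $i_0$ such that, for all $i\ge i_0$ and all pairs of norm at most $M$,
$$\operatorname{ov}(F_1,F_2)\ge2^{-i}\quad\Longrightarrow\quad\operatorname{dep}(F_1,F_2)>2^{-i\alpha}/2 .$$
The overlap never exceeds $M$, so (4.2.1) follows. We then intersect these events over all integers $M$.

(b) Here $\log(1/\varepsilon(\gamma))=O(\log^2(1/\gamma))$. For some integer $M$, any given analytic pair is holomorphic and bounded by $M$ on the complex $1/M$-neighbourhood of $Q$. Each such class is bounded in $C^2$ by Cauchy's estimates. By Theorem A.1.1, it has $\varepsilon(\gamma)/4$-nets whose size has logarithm $O(\log^{2n+2}(1/\gamma))=o(1/\gamma)$. The argument of (a) now shows that positive overlap implies positive dependence. □

Some gap in smoothness is necessary when $n\ge2$, as the construction of [4] shows. Positive $C^{\beta-1}$ densities are mapped to the uniform law by their $C^\beta$ distribution functions. Follow this by a rotation about the centre of the cube, whose angle depends smoothly on the radius and vanishes outside a small ball. The result is a non-separating $C^\beta$ map with independent outputs.

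## 4.3 Consequences for separation

In this section, "smooth" means $C^r$ in case (a) of Theorem 4.2.1, and analytic in case (b). Both corollaries hold on the almost sure event of that theorem.

**Corollary 4.3.1 (Pairwise and mutual independence).** *For randomly perturbed sources, any family of pairwise independent smooth functions is mutually independent, and at most $n$ of its members are nonconstant. If $F_1,\dots,F_n$ are smooth, nonconstant and pairwise independent, then $F$ separates. If $F$ is also injective, each $\phi_i$ is strictly monotone.*

*Proof.* The sets of sources on which the functions depend are pairwise disjoint. This gives mutual independence. There can be at most $n$ nonempty disjoint sets, and if there are $n$, each is a singleton. Injectivity of $F$ makes each continuous $\phi_i$ injective. □

**Corollary 4.3.2 (Post-nonlinear separation).** *For randomly perturbed sources, consider any map (2.1.1) with smooth $h_l$, in which every row of $\mathbf B$ has at least two nonzero entries. If its outputs are pairwise independent, then each $h_l$ is affine on the range of its sensor. The outputs are then the sources, up to order, scale and shift.*

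*Proof.* The set $F(Q)$ has nonempty interior, so no output is constant. By Corollary 4.3.1, $F$ separates. Hence $h_l((\mathbf{Bs})_l)=(\mathbf W^{-1}F(\mathbf s))_l$ is a sum of functions of one source each. Its mixed derivatives $b_{lk}b_{lk'}h_l''$, for $k\ne k'$, must vanish. Thus $h_l''=0$, and $F$ is affine. □

The example in Theorem 3.1.1 meets every hypothesis of Corollary 4.3.2, except that its sources are unperturbed. The perturbation therefore cannot be omitted.

# Chapter 5. Separation with the empirical KMI

Inequality (4.2.1) allows us to pass from the population to a finite sample. We use the Laplace kernel $e^{-|y-y'|}$.

For a demixer $g$, let $\widetilde{\mathbf K}_i$ be the centred Gram matrix of the $m$ values of its $i$th output. Let $\mathbf R$ have zero diagonal blocks, and off-diagonal blocks $\widetilde{\mathbf K}_i^{1/2}\widetilde{\mathbf K}_j^{1/2}/m$. For a fixed $\nu\ge2$, define
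$$\mathcal M_m(g)=-\tfrac12\log\det(\mathbf I+\mathbf R/\nu).$$
This is the multivariate KMI of [1, (4.3.3)], with its data-dependent scale factor replaced by $m\nu$. The replacement keeps the contrast finite for every $g$.

**Theorem 5.1 (Convergence of the KMI minimiser).** *Fix source densities in the almost sure event of Theorem 4.2.1(a). Let $\mathcal G$ be a class of demixers with $n$ outputs, such that $\|g\circ f\|_{C^r}\le M$ for every $g\in\mathcal G$. Suppose that some $g^*\in\mathcal G$ separates, with output variances at least $2v>0$.*

*Among the members of $\mathcal G$ whose empirical output variances are all at least $v$, let $\hat g$ minimise $\mathcal M_m$ to within $m^{-1/2}$. With probability at least $1-Ce^{-c\sqrt m}$ over the sample, each output of $\hat g$ has variance at least $v/2$, and there are a permutation $\sigma$ and functions $\phi_i$ such that*
$$\max_i\ \sup_{\mathbf s\in Q}\big|\hat g_i(f(\mathbf s))-\phi_i(s_{\sigma(i)})\big|\le Cm^{-1/(4\alpha)}.$$
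*The constants $C,c>0$ do not depend on $m$.*

The proof is in Appendix A.3. The variance constraint serves only to exclude constant outputs. The estimator needs no Jacobian term, reconstruction loss or source model.

# Chapter 6. Conclusions

Pairwise independence does not separate all post-nonlinear mixtures. For bounded sources with randomly perturbed densities, it almost surely separates all sufficiently smooth mixtures, whether post-nonlinear or not. In this setting, the KMI is a valid contrast for both of the nonlinear problems raised in [1].

Three questions remain open.

1. Our values of $r$ and $\alpha$ are of order $\beta n^{O(n)}$. What is the true smoothness threshold, and what is the true rate?
2. Does pairwise independence separate post-nonlinear mixtures for *every* choice of positive non-Gaussian densities, when $\mathbf B$ is generic? Our counterexamples use either zeros in $\mathbf B$ or gaps in the supports.
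3. Theorem 5.1 concerns a global minimiser. Can one be computed efficiently?

# Appendix A. Proofs

## A.1 Standard results

**Theorem A.1.1 (Covering numbers [17]).** *In supremum norm, a ball of $C^r(Q)$ has an $\epsilon$-net whose size has logarithm $O(\epsilon^{-n/r})$. For functions that are holomorphic and uniformly bounded on a fixed complex neighbourhood of $Q$, the bound is $O(\log^{n+1}(1/\epsilon))$.*

The same bounds hold for any subset of these classes, with the net chosen inside the subset.

**Lemma A.1.2 (Decoupling).** *Let $X_1,\dots,X_d$ be independent, with independent copies $X_1',\dots,X_d'$. Let $E$ be an event determined by $(X_1,\dots,X_d)$. Then $\Pr[E]^{2^d}$ is at most the probability that $E$ holds for all $2^d$ ways of choosing $X_e$ or $X_e'$ in each position $e$.*

This follows by applying the Cauchy–Schwarz inequality once for each variable. Its use for anti-concentration of polynomials follows Costello, Tao and Vu [18].

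The next lemma is a simple case of concentration for random tensors [19]. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm.

**Lemma A.1.3 (Random tensors).** *Let $\zeta_1,\dots,\zeta_d\in[-1,1]^T$ have independent entries with mean $0$ and variance $1/6$. For a nonzero matrix $\mathbf N$ with $T^d$ columns,*
$$|\mathbf N(\zeta_1\otimes\dots\otimes\zeta_d)|^2\ge12^{-d}\|\mathbf N\|_F^2,$$
*except with probability at most $2d\exp\big(-c_d\|\mathbf N\|_F^2/(\|\mathbf N\|^2T^{d-1})\big)$, where $c_d>0$.*

*Proof.* For a positive semidefinite matrix $\mathbf G$, we have $\|\mathbf G\|_F^2\le\|\mathbf G\|\operatorname{tr}\mathbf G$. The Hanson–Wright inequality [20] therefore gives
$$\Pr\big[\zeta^\top\mathbf G\zeta<\operatorname{tr}\mathbf G/12\big]\le2\exp(-c\operatorname{tr}\mathbf G/\|\mathbf G\|).$$

Let $Y_k$ be the squared Frobenius norm of $\mathbf N$ after contraction with $\zeta_1,\dots,\zeta_k$. Given the first $k-1$ vectors, $Y_k=\zeta_k^\top\mathbf G\zeta_k$, where $\mathbf G$ is positive semidefinite and
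$$\operatorname{tr}\mathbf G=Y_{k-1},\qquad \|\mathbf G\|\le\|\mathbf N\|^2\,T^{k-1}\,T^{d-k}.$$
Apply the first inequality for $k=1,\dots,d$ in turn. □

## A.2 Proof of Lemma 4.2.2

Throughout, $\gamma$ is sufficiently small in terms of $n$, $M$ and $q_*$. The constants $C,c>0$ depend only on $n$. After relabelling, the shared source is $s_1$.

### A.2.1 Choosing two cubes

Start with $\theta=\gamma$ and $S_1=S_2=\{1\}$. For $i=1,2$, choose a cube $R^i=\prod_kR^i_k\subset Q$ of side $\theta^2$ that contains a point where $|\partial_1F_i|\ge\gamma$.

Repeat the following step for as long as possible. Suppose that $|\partial_kF_i|\ge\theta^L$ at some point of $R^i$, for some $i$ and some $k\notin S_i$. Add $k$ to $S_i$, and replace $\theta$ by $\theta^L$. Shrink both cubes to the new side $\theta^2$, keeping that point in $R^i$.

There are at most $2n-2$ steps. A first derivative varies by at most $nM\theta^2\le\theta/2$ on a cube of side $\theta^2$. At termination we therefore have $\gamma^{L^{2n-2}}\le\theta\le\gamma$ and, on $R^i$,
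$$|\partial_kF_i|\ge\theta/2\quad(k\in S_i),\qquad |\partial_kF_i|\le\theta^L\quad(k\notin S_i). \tag{A.2.1}$$

### A.2.2 Grids and test functions

Put
$$T=\lceil\theta^{-20n}\rceil,\qquad\rho_k=\theta^{25nk},\qquad\mu=\theta^{3n},$$
and choose $j$ so that $\tau:=2^{-j}$ lies in $(\theta^L/2,\theta^L]$. Then $j\le J$, and
$$T^{2n+1}\tau\le C\theta^{40n^2}. \tag{A.2.2}$$

A *block* is a pair $e=(i,k)$ with $k\in S_i$. We say that it lies on source $k$. Let $\mathcal B$ be the set of blocks and $d=|\mathcal B|$, so that $2\le d\le2n$.

For each block $e=(i,k)$, choose $T$ dyadic intervals $I_{e,1},\dots,I_{e,T}\subset R^i_k$ of length $\tau$, as follows. If $x$ is the left endpoint of $R^i_k$, take $I_{e,u}$ inside $[x+u\rho_k,\ x+u\rho_k+3\tau]$, with dyadic index congruent to $i$ modulo $2$. The parity condition ensures that different blocks use different coefficients in (4.1.1).

For $u\in\{1,\dots,T\}^{S_i}$, define the cell
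$$Z^i_u=\prod_{k\in S_i}I_{(i,k),u_k}\times\prod_{k\notin S_i}R^i_k .$$
Take points in two different cells $Z^i_u$ and $Z^i_{u'}$, and let $k$ be the first coordinate at which $u$ and $u'$ differ. Move from one point to the other, one coordinate at a time.

- Coordinate $k$ moves by at least $\rho_k/2$.
- Earlier coordinates in $S_i$ move by at most $\tau$, and later ones by at most $T\rho_{k+1}$.
- Each coordinate outside $S_i$ changes $F_i$ by at most $\theta^L$.

By (A.2.1), the two values of $F_i$ differ by at least
$$\theta\rho_k/4-nM(T\rho_{k+1}+\theta^L)\ \ge\ \theta\rho_k/8\ >\ 2\tau .$$
For each $i$, the functions
$$\varphi^i_u(y)=\max\big\{0,\ 1-\operatorname{dist}(y,F_i(Z^i_u))/\tau\big\}$$
thus have disjoint supports. They are $1/\tau$-Lipschitz, and $\varphi^i_u\circ F_i=1$ on $Z_u^i$.

Write an index $w\in\{1,\dots,T\}^{\mathcal B}$ as $(w^1,w^2)$. Set $\varphi_w=\varphi^1_{w^1}\circ F_1$ and $\chi_w=\varphi^2_{w^2}\circ F_2$. For all $\mathbf s,\mathbf s'\in Q$,
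$$\sum_w\varphi_w(\mathbf s)\chi_w(\mathbf s')\le1. \tag{A.2.3}$$

### A.2.3 Mixed differences

Condition on all coefficients except the $dT$ that belong to the chosen intervals at level $j$. Let $\pi_k^0$ be $\pi_k$ with these $dT$ coefficients set to zero. Let $\psi_{e,u}$ be the probability measure obtained by rescaling $\psi$ to $I_{e,u}$, and put $\kappa=a_j\tau$. As measures,
$$\pi_k=\pi_k^0+\sum_{e\text{ on }k}x_e,\qquad x_e=\kappa\sum_{u=1}^T\xi_{e,u}\psi_{e,u}.$$

With $\pi=\bigotimes_k\pi_k$, define a vector $\Phi$ by
$$\Phi_w=\iint\varphi_w(\mathbf s)\big[\chi_w(\mathbf s')-\chi_w(\mathbf s)\big]\,d\pi(\mathbf s)\,d\pi(\mathbf s')=-\pi(Q)^2\operatorname{cov}(\varphi_w,\chi_w).$$
On the event $E=\{\operatorname{dep}(F_1,F_2)\le\varepsilon(\gamma)\}$, every entry satisfies $|\Phi_w|\le4^n\varepsilon(\gamma)/\tau^2$.

Take an independent copy $\xi_e'$ of each block of coefficients, and put $\zeta_e=\xi_e-\xi_e'$. Its entries lie in $[-1,1]$, with mean $0$ and variance $1/6$. Let $\Delta\Phi$ be the alternating sum of $\Phi$ over the $2^d$ choices of $\xi_e$ or $\xi_e'$.

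Expand the $2n$ factors of $\pi\otimes\pi$. There are at most $3^{2n}$ terms, of three kinds.

- A term that omits some $x_e$ contributes nothing to $\Delta\Phi$.
- The terms containing every $x_e$ exactly once contribute $\kappa^d\,\mathbf N\zeta^{\otimes}$ in total. Here $\zeta^\otimes=\bigotimes_e\zeta_e$, and $\mathbf N$ is a $T^d\times T^d$ matrix that does not depend on the block coefficients.
- Every other term has at least $d+1$ factors $x_e$, each of mass at most $T\kappa\le1$. By (A.2.3), these terms contribute a vector of $\ell^1$ norm at most $C(T\kappa)^{d+1}$.

Suppose that $E$ holds for all $2^d$ choices. Then
$$|\mathbf N\zeta^\otimes|\le CT^{2n}\varepsilon(\gamma)\,\tau^{-2}(a_j\tau)^{-2n}+CT^{2n+1}\tau .$$
Since $\varepsilon(\gamma)\le\theta^{(2n+4)L}a_j^{2n}$, the bound (A.2.2) gives
$$|\mathbf N\zeta^\otimes|<1. \tag{A.2.4}$$
It remains to show that (A.2.4) is exponentially unlikely.

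### A.2.4 The trace of $\mathbf N$

Call $U\subset\mathcal B$ *admissible* if neither $U$ nor its complement $U^c$ contains two blocks on the same source. For such a set and an index $u\in\{1,\dots,T\}^{\mathcal B}$, define a product measure $\omega^U_u$. Its $k$th factor is $\psi_{e,u_e}$ if a block $e\in U$ lies on source $k$, and is $\pi_k^0$ otherwise. Its mass is at most $2^n$.

Sort the terms of the second kind according to the set $U$ of blocks that occur in the variable $\mathbf s$. This gives $\mathbf N=\sum_U(\mathbf P^U-\mathbf D^U)$, summed over admissible $U$, where
$$\mathbf P^U_{wu}=\int\varphi_w\,d\omega^U_u\int\chi_w\,d\omega^{U^c}_u,\qquad
\mathbf D^U_{wu}=\omega^{U^c}_u(Q)\int\varphi_w\chi_w\,d\omega^U_u .$$
These matrices have nonnegative entries, and by (A.2.3) their column sums are at most $4^n$. The absolute column sums of $\mathbf N$ are thus at most $C_0:=2\cdot16^n$.

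First take $U=\{(1,k):k\in S_1\}$. The measures $\omega_u^U$ and $\omega_u^{U^c}$ give mass at least $(q_*\theta^2)^n\ge\mu$ to $Z^1_{u^1}$ and $Z^2_{u^2}$ respectively. Hence $\operatorname{tr}\mathbf P^U\ge\mu^2T^d$.

Next take any admissible $U$. Two blocks lie on source $1$, so $U^c$ contains some block $e$. *This is where the shared source is used.* The entry $\mathbf D^U_{wu}$ does not depend on $u_e$. The sum of the $T$ diagonal entries obtained by varying $u_e$ is therefore at most one column sum. It follows that $\operatorname{tr}\mathbf D^U\le4^nT^{d-1}$.

Since $\mu^2T\ge\theta^{-14n}$, we conclude that
$$\operatorname{tr}\mathbf N\ \ge\ \mu^2T^d-16^nT^{d-1}\ \ge\ \mu^2T^d/2. \tag{A.2.5}$$

### A.2.5 The probability bound

Form $\mathbf N'$ by setting to zero every row of $\mathbf N$ whose absolute sum exceeds $4C_0^2/\mu^2$. There are at most $\mu^2T^d/(4C_0)$ such rows, and each diagonal entry is at most $C_0$. By (A.2.5), $\operatorname{tr}\mathbf N'\ge\mu^2T^d/4$.

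The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. This fact and the Cauchy–Schwarz inequality give
$$\|\mathbf N'\|^2\le4C_0^3/\mu^2,\qquad\|\mathbf N'\|_F^2\ge\mu^4T^d/16 .$$

By Lemma A.1.3, except with probability $2d\exp(-c\mu^6T)\le4n\exp(-c\gamma^{-2})$, we have
$$|\mathbf N\zeta^\otimes|^2\ \ge\ |\mathbf N'\zeta^\otimes|^2\ \ge\ 12^{-d}\mu^4T^d/16\ >\ 1 .$$
This contradicts (A.2.4). Lemma A.1.2 now gives
$$\Pr[E]^{2^d}\le4n\exp(-c\gamma^{-2}),$$
so $\Pr[E]\le e^{-1/\gamma}$ for small $\gamma$. The bound is uniform in the coefficients on which we conditioned, and therefore holds unconditionally. □

## A.3 Proof of Theorem 5.1

Let $\mathcal C_{ij}(g)$ be the cross-covariance operator of outputs $i$ and $j$ in the feature space of the Laplace kernel, and let $\widehat{\mathcal C}_{ij}(g)$ be its empirical version. Constants in this section may depend on everything except $m$ and $g$.

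**The contrast.** Adding the diagonal blocks $\widetilde{\mathbf K}_i/m$ to $\mathbf R$ gives a positive semidefinite matrix. Each added block is positive semidefinite with trace at most $1$. The eigenvalues $\lambda$ of $\mathbf R$ therefore lie in $[-1,n]$, and they sum to zero. It follows that
$$\mathcal M_m(g)=\tfrac12\sum_\lambda\big(\lambda/\nu-\log(1+\lambda/\nu)\big)$$
is bounded above and below by positive constant multiples of
$$\|\mathbf R\|_F^2=\sum_{i\ne j}\|\widehat{\mathcal C}_{ij}(g)\|_{\mathrm{HS}}^2 .$$

**Uniform convergence.** The mean of $m$ i.i.d. Hilbert space vectors of norm at most $1$ deviates from its expectation by $x$ or more with probability at most $2e^{-mx^2/8}$ [21]. Apply this with $x=m^{-1/4}$ to the features, to their pairwise tensor products, and to the rescaled outputs and their squares.

Take a union bound over an $m^{-1/2}$-net of $\{g\circ f:g\in\mathcal G\}$. Since $r\ge2n$, the size of this net has logarithm $O(m^{1/4})$. Changing an output by $\delta$ moves its feature vector by at most $\sqrt{2\delta}$. With probability at least $1-Ce^{-c\sqrt m}$, all empirical cross-covariance operators and output variances are therefore within $Cm^{-1/4}$ of their population values, uniformly over $\mathcal G$.

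We may assume that $m$ is large. On this event $g^*$ satisfies the variance constraint, and $\mathcal M_m(g^*)\le Cm^{-1/2}$. Hence $\|\mathcal C_{ij}(\hat g)\|_{\mathrm{HS}}\le Cm^{-1/4}$ for $i\ne j$, and each output of $\hat g$ has variance at least $v/2$.

**Separation.** Put $F=\hat g\circ f$. The function space of the Laplace kernel has squared norm $\frac12\int(\varphi^2+\varphi'^2)$. Every $1$-Lipschitz function from $[-M,M]$ to $[-1,1]$ has an extension whose norm in this space is at most $C$. Thus $\operatorname{dep}(F_i,F_j)\le Cm^{-1/4}$, and (4.2.1) gives
$$\gamma:=\max_{i\ne j}\operatorname{ov}(F_i,F_j)\le Cm^{-1/(4\alpha)} .$$

Each $F_i$ has variance at least $v/2$. There is therefore an index $\sigma(i)$ with $\|\partial_{\sigma(i)}F_i\|_\infty\ge\sqrt{v/2}/n$. For large $m$ this exceeds $\gamma$. The indices $\sigma(i)$ are then distinct, so $\sigma$ is a permutation, and $\|\partial_kF_i\|_\infty\le\gamma$ for every $k\ne\sigma(i)$.

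Let $\phi_i$ be the restriction of $F_i$ to the axis $\sigma(i)$. Then $|F_i(\mathbf s)-\phi_i(s_{\sigma(i)})|\le n\gamma$ on $Q$. □
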